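# Actuator Saturation Replaces Probing Noise for Almost Every Stabilizing Gain in Identifier-Critic Control of Polynomial Systems With Controllable Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifier-critic schemes for input-constrained optimal control assume that their regressors are persistently excited (PE). Without probing noise this looks doubtful, because the input is a function of the state and the reference may contain only one frequency. It is shown here that the saturation in the control law supplies the excitation by itself. The plant is polynomial, with any number of states and inputs, and has a controllable linearization at an unforced equilibrium. Analytic plants are covered for all but countably many saturation levels. The saturation may be tanh, erf or arctan, the policy is held fixed, and the regressors are any finitely many non-redundant analytic functions. Two results hold for almost every stabilizing gain. In regulation, every nonzero trajectory that converges to the equilibrium has a positive definite information matrix on every time interval. In tracking, one sinusoid whose frequency is not an open-loop natural frequency makes both regressors PE, however many neurons they have. This holds along the branch of stable periodic responses that starts at the equilibrium, except at isolated amplitudes. The excitation constants are not explicit. Examples show that exceptional gains exist and that both results fail without saturation.

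## 1. INTRODUCTION

An adaptive optimal controller must learn from the trajectory that it is steering. In integral reinforcement learning (IRL), a critic neural network (NN) is fitted to the Bellman equation along that trajectory (Modares & Lewis, 2014). Mishra and Ghosh (2020) coupled such a critic with an experience replay (ER) version of the identifier of Lv et al. (2016), and enforced actuator limits by passing the control through tanh. They chose an on-policy scheme to avoid an exploration phase. Their two theorems nevertheless assume that the identifier regressor and the critic regressor are PE.

There are two reasons to doubt these assumptions when no probing signal is added. First, the input is a function of the state, so the drift and the control coupling may be indistinguishable. Second, useful references are simple. In linear adaptive control the number of spectral lines must grow with the number of parameters (Boyd & Sastry, 1986), whereas an NN may have hundreds of weights and the reference a single frequency.

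ER weakens PE to a rank condition on stored data (Chowdhary & Johnson, 2010), but that condition is still assumed. Kamalapurkar et al. (2013) point out the lack of analytical methods for choosing exploration signals for nonlinear plants. Recent guarantees rely on an injected signal. Musavi et al. (2024, 2026) prove excitation of analytic regressors under randomly perturbed policies. Annabi et al. (2026) exploit saturation of the *outputs* by means of designed open-loop controls.

Less is known about one unperturbed trajectory. A nonlinear regulator can restore closed-loop identifiability of a linear plant (Gustavsson et al., 1977). For nonlinear systems, Gevers et al. (2013) and Scholl et al. (2022) give criteria for an experiment to be informative, and Boullé et al. (2026) give a zero-one law with a rank certificate. Such criteria must still be checked on the system at hand. Shumaylov et al. (2025) show that a chaotic attractor of large dimension, or a spiral into a planar focus, determines an analytic vector field, because it lies in no proper analytic subset. That argument is unavailable for a periodic tracking response or for a trajectory on a strong stable manifold, both of which can lie in such subsets.

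This paper asks whether the actuator constraint, which is already in the loop, can do the work of the probing signal. The question does not appear to have been studied. Under Assumptions 1–4 below, and with the policy held fixed, the answer has the following features.

1. For almost every stabilizing gain, *every* nonzero trajectory that converges to the equilibrium excites both regressors on every interval (Theorem 4.1). If the identifier can represent the plant exactly, one stored ER snapshot then gives exponential convergence (Corollary 4.3).
2. For almost every stabilizing gain, *one* reference sinusoid makes both regressors PE along the stable periodic response that branches from the equilibrium, except at isolated amplitudes (Theorem 4.2). The order of the plant and the number of neurons are arbitrary.
3. The condition on the gain is explicit and cannot be omitted. For monomial regressors, one gain serves all degrees at once.

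The proof combines two classical ideas. One is Poincaré's, that infinitely many resonances obstruct analytic relations. The other is Eisenstein's, that prime denominators in a Taylor series detect transcendence. Here the prime denominators of the saturation show that infinitely many resonances of the closed loop are really present.

Section 2 states the problem. Section 3 shows that an invariant curve of the closed loop satisfies no relation among the regressors. Section 4 derives the excitation results, Section 5 gives examples, and Section 6 concludes. Three lemmas are proved in the Appendix.

## 2. Identifier-critic loop without probing noise

### 2.1 Preliminaries

The plant is

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$

Two tasks are considered.

**Case (i): regulation** to the origin. The augmented state is $z=x$.

**Case (ii): tracking** of a reference that is a linear function of $\eta(t)=a(\cos\omega t,\sin\omega t)^T$, where $\omega>0$. The augmented state is $z=(x,\eta)$, with $\dot\eta_1=-\omega\eta_2$ and $\dot\eta_2=\omega\eta_1$.

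The identifier and critic regressors of Mishra and Ghosh (2020) are

$$\Phi(x,u)=[\xi_1^T(x),\,u^T\xi_2^T(x)]^T,\qquad \Delta\vartheta(t)=e^{-\gamma T}\vartheta(z(t))-\vartheta(z(t-T)). \tag{2}$$

Here $\gamma>0$ is the discount factor, $T>0$ is the reinforcement interval, and $\Delta\vartheta$ is defined for $t\ge T$. The control is

$$u_K(z)=u_m\,\psi\big(p(z)/u_m\big),\qquad p(z)=Ky(z)+\varrho(z). \tag{3}$$

The saturation $\psi$ acts componentwise and $u_m>0$. The functions $y(z)=z+O(\|z\|^2)$ and $\varrho(z)=O(\|z\|^2)$ are fixed, so $K$ is the linear gain. The simplest instance is $p=Kz$. The first $n$ columns of $K$ are denoted by $K_x$.

**Definition 2.1.** A bounded signal $\Psi$ is *exciting* on an interval $J$ if $\int_J\Psi\Psi^Tdt$ is positive definite. It is *PE* if there are $\alpha_1,T_1>0$ such that this integral is at least $\alpha_1I$ for every interval of length $T_1$ in its domain.

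### 2.2 Assumptions and generic gains

**Assumption 1.** The functions $f,g,y,\varrho,\xi_1,\xi_2,\vartheta$ are real-analytic everywhere, and $f(0)=0$. The pair $(A,B)=(Df(0),g(0))$ is controllable. In Case (ii), $\mathrm i\omega$ is not an eigenvalue of $A$.

**Assumption 2.** The entries of $\Phi$ are linearly independent as functions of $(x,u)$. The entries of $\vartheta$ are linearly independent on $\mathbb R^n$ in Case (i), and on $\mathbb R^n\times\{\|\eta\|=a\}$ for all small $a>0$ in Case (ii).

Assumption 2 only excludes redundant neurons, which no input could excite.

**Assumption 3.** The function $\psi$ is odd, increasing, bounded and real-analytic. Its Taylor series $s+\sum_{k\ge2}\psi_ks^k$ has rational coefficients. Infinitely many primes $j$ divide the denominator of $\psi_j$ but not that of any $\psi_k$ with $k<j$.

Constant factors in front of $\psi$ can be absorbed in $g$, and the usual saturations then qualify with every odd prime. For $\arctan s$ and $\int_0^se^{-t^2}dt$, the coefficients of $s^{2k+1}$ are $(-1)^k/(2k+1)$ and $(-1)^k/(k!(2k+1))$. For tanh, all derivatives at $0$ are integers, so $j$ divides no denominator below order $j$. If it did not divide that of $\psi_j$ either, the same would hold for the $j$-th coefficient of the inverse series. That coefficient is $1/j$.

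Let $\Bbbk_0\subset\mathbb C$ be the field generated by $\mathrm i$, by the Taylor coefficients at the origin of $f,g,y,\varrho$, and in Case (ii) by $\omega$. Let $\Bbbk$ be obtained by adjoining $u_m$ and the Taylor coefficients of $\xi_1,\xi_2,\vartheta$. Both fields are countable.

**Assumption 4.** Either $f,g,y,\varrho$ are polynomial, or $u_m$ is transcendental over $\Bbbk_0$.

Thus every $u_m$ is allowed for polynomial data, and all but countably many are allowed otherwise.

**Definition 2.2.** The gain $K$ is *stabilizing* if $A+BK_x$ is Hurwitz. It is *generic* if its entries are algebraically independent over $\Bbbk$.

Non-generic gains lie in countably many algebraic hypersurfaces, so almost every gain is generic. Monomial regressors add nothing to $\Bbbk$, whatever their degree.

**Remark 1.** In the identifier-critic scheme, $p=-\tfrac12R^{-1}\hat G^T\nabla\vartheta^T\hat W$. Here $\hat W$ is the critic weight, $R$ is the input weight, and $\hat G$ is the identified coupling $\hat g$, padded with zeros in Case (ii). Suppose that $m=1$, that $f,g,\hat g$ are polynomial with $\hat g(0)\ne0$, and that $\vartheta$ consists of all quadratic monomials and possibly some higher ones. The linear map $\hat W\mapsto K=Dp(0)$ is then onto, and splitting off its kernel gives the form (3). The gain is generic whenever the entries of $\hat W$ are algebraically independent over the field of the remaining data, hence for almost every critic. For $2\le m\le n$, a quadratic critic and constant $\hat g$, the same holds for almost every pair $(\hat W,\hat g)$.

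## 3. An invariant curve of the closed loop

### 3.1 Preliminaries of the complexified closed loop

Both cases are first written as one system in a variable $X\in\mathbb C^{d+1}$.

In **Case (i)**, put $d=n-1$, $X=x$, $\bar A=A$, $\bar B=B$, $\bar K=K$, $\Bbbk_0'=\Bbbk_0$ and $\Bbbk'=\Bbbk$.

In **Case (ii)**, put $\zeta_\pm=\eta_1\pm\mathrm i\eta_2$, so that $\dot\zeta_\pm=\pm\mathrm i\omega\zeta_\pm$. In these coordinates $Ky=K_xy_x+L_+y_++L_-y_-$, with $y_\pm=\zeta_\pm+O(\|z\|^2)$. Restrict the complexified loop to the invariant hyperplane $\zeta_-=0$, and put

$$d=n,\quad X=(x,\zeta_+),\quad \bar A=\operatorname{diag}(A,\mathrm i\omega),\quad \bar B=\begin{pmatrix}B\\0\end{pmatrix},\quad \bar K=[K_x,L_+].$$

On this hyperplane $L_-y_-$ is of second order and is absorbed in $\varrho$. Accordingly, let $\Bbbk_0'=\Bbbk_0(L_-)$ and $\Bbbk'=\Bbbk(L_-)$.

Let $K$ be generic. In both cases the entries of $\bar K$ are algebraically independent over $\Bbbk'$, and Assumption 4 remains true with $\Bbbk_0'$. The system is

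$$\dot X=\mathcal F(X)=(\bar A+\bar B\bar K)X+\mathcal N(X),\qquad \mathcal N(X)=O(\|X\|^2). \tag{4}$$

The Taylor coefficients of $\mathcal N$ are polynomials in $\bar K$ over $\Bbbk'$.

Next, $\bar K$ is parametrized by eigenvalues and eigenvectors, following Moore (1976). Fix a rational matrix $K_0$ such that $A_0=A+BK_0$ is Hurwitz, and let

$$E(\lambda)=(\lambda I-A_0)^{-1}B,\qquad D(\lambda)=I+K_0E(\lambda).$$

Then

$$AE(\lambda)+BD(\lambda)=\lambda E(\lambda),\qquad \det D(\lambda)=\frac{\det(\lambda I-A)}{\det(\lambda I-A_0)}. \tag{5}$$

For $l=0,\dots,d$, take $\lambda_l\in\mathbb C$ and $r_l\in\mathbb C^m$, and define $v_l=E(\lambda_l)r_l$ and $q_l=D(\lambda_l)r_l$. In Case (ii), $\lambda_0=\mathrm i\omega$ is fixed, and a last entry is appended to each $v_l$, equal to $1$ for $l=0$ and to $0$ otherwise. Let $\theta$ collect the free parameters among the $\lambda_l$ and $r_l$. In both cases there are $m(d+1)+n$ of them. Put

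$$M=[v_0,\dots,v_d],\qquad \bar K(\theta)=[q_0,\dots,q_d]M^{-1}. \tag{6}$$

By (5), the matrix $\bar A+\bar B\bar K(\theta)$ has eigenvalues $\lambda_l$ and eigenvectors $v_l$. Its left eigenvectors $\pi_l^T$ are the rows of $M^{-1}$.

The polynomial $\delta(\theta)=\det M\prod_l\det(\lambda_lI-A_0)^2$ is nonzero. It remains nonzero when any one $\lambda_l$ with $l\ge1$ is set to zero. Indeed, $E(0)\neq0$, and by controllability the vectors $E(\lambda)r$ span $\mathbb C^n$, so the other columns can be chosen one by one to complete a basis. The entries of $M$, $M^{-1}$ and $\bar K(\theta)$ belong to the ring $\mathcal R=\mathbb C[\theta][1/\delta]$.

Consider the formal invariant curve $\chi(s)=\sum_{j\ge1}\chi_js^j$ defined by

$$\lambda_0s\chi'(s)=\mathcal F(\chi(s)),\qquad \chi_1=v_0. \tag{7}$$

Let $N_j$ be the coefficient of $s^j$ in $\mathcal N(\chi(s))$. It depends only on $\chi_1,\dots,\chi_{j-1}$, so (7) has the unique solution

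$$\chi_j=\sum_{l=0}^d\frac{\pi_l^TN_j}{j\lambda_0-\lambda_l}\,v_l,\qquad j\ge2. \tag{8}$$

Let $\mathcal R_j$ be obtained from $\mathcal R$ by inverting all $k\lambda_0-\lambda_l$ with $2\le k<j$ and $0\le l\le d$. It contains the entries of $\chi_1,\dots,\chi_{j-1}$ and $N_j$. For $l\ge1$, define the resonance hyperplane

$$\Sigma_{l,j}=\{\theta:\lambda_l=j\lambda_0\}.$$

For large $j$, no denominator of $\mathcal R_j$ vanishes identically on $\Sigma_{l,j}$. Elements of $\mathcal R_j$ then restrict to rational functions on it.

### 3.2 Absence of relations on the curve

By Lemma A.2, a generic gain satisfies $\bar K=\bar K(\theta)$ for some $\theta$ whose entries are algebraically independent over $\Bbbk'$.

**Theorem 3.1.** *Let Assumptions 1, 3 and 4 hold, let $K$ be generic, and let $\chi$ be the curve (7) for any such $\theta$. Let $h_1,\dots,h_N$ be power series in $X$ with coefficients in $\Bbbk'[\bar K]$. If a complex linear combination of them vanishes on $\chi$, then that combination is the zero series.*

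*Proof.* First regard $\theta$ as a vector of indeterminates. The claim is that

$$h\in\mathcal R[[X]],\quad h(\chi(s))=0\quad\Longrightarrow\quad h=0. \tag{9}$$

It suffices to show that $\nabla h(\chi(s))=0$. The same argument then applies to each partial derivative, so all derivatives of $h$ vanish at $\chi(0)=0$.

Suppose instead that $\nabla h(\chi(s))=cs^\mu+O(s^{\mu+1})$, where $c$ is a nonzero vector of rational functions of $\theta$. Differentiating $h(\chi(s))=0$ gives $c^Tv_0=0$.

Take a large $j>\mu$, and let $\chi^{<j}$ be the truncation of $\chi$ below degree $j$. Then $\nabla h(\chi^{<j})=cs^\mu+O(s^{\mu+1})$, so $c$ has entries in $\mathcal R_j$. By Taylor's formula,

$$0=h(\chi^{<j})+\nabla h(\chi^{<j})^T(\chi-\chi^{<j})+O(s^{2j}).$$

Since $j+\mu<2j$, the coefficient of $s^{j+\mu}$ shows that $c^T\chi_j\in\mathcal R_j$. By (8),

$$\sum_{l=0}^d\frac{(c^Tv_l)(\pi_l^TN_j)}{j\lambda_0-\lambda_l}\in\mathcal R_j. \tag{10}$$

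Fix $l\ge1$. Only the $l$-th denominator in (10) vanishes identically on $\Sigma_{l,j}$. Multiplying by it and restricting gives $(c^Tv_l)(\pi_l^TN_j)=0$ on $\Sigma_{l,j}$.

By Lemma A.1, the second factor is nonzero on $\Sigma_{l,j}$ for infinitely many $j$. The rational function $c^Tv_l$ does not depend on $j$ and vanishes on infinitely many hyperplanes, so it is zero. Hence $c^TM=0$, which contradicts $c\ne0$. This proves (9).

Now return to the given value of $\theta$. The condition $\sum_kw_kh_k(\chi)=0$ is a system of linear equations for $w$ with coefficients in $\Bbbk'(\theta)$. Its complex solutions are therefore spanned by solutions with entries in $\Bbbk'[\theta]$. For each of these, algebraic independence makes the relation an identity in $\theta$, and (9) gives $\sum_kw_kh_k=0$. ∎

## 4. Excitation of the identifier and critic regressors

### 4.1 Regulation

**Theorem 4.1.** *In Case (i), let Assumptions 1–4 hold and let $K$ be generic and stabilizing. Along every nonzero solution of (1) and (3) that converges to the origin, $\Phi$ and $\Delta\vartheta$ are exciting on every interval of positive length.*

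*Moreover, for each $\tau>0$ and each compact subset $\Omega$ of the basin of attraction, there are $c_1,\kappa>0$ such that*

$$\int_0^\tau\Phi\Phi^Tdt\ \ge\ c_1\|x(0)\|^\kappa I\qquad\text{for all }x(0)\in\Omega. \tag{11}$$

*Proof.* Take $\theta$ from Lemma A.2. The eigenvalues $\lambda_0,\dots,\lambda_d$ have negative real parts and are linearly independent over $\mathbb Q$, so they are non-resonant. Under these conditions, Poincaré's linearization theorem (Arnold, 1988, Chapter 5) gives a local biholomorphism $\Xi$, with $D\Xi(0)=M$, that maps the diagonal linear flow to the closed-loop flow. For large $t$, therefore,

$$x(t)=\Xi(b_0e^{\lambda_0t},\dots,b_de^{\lambda_dt}),\qquad b\ne0.$$

In Case (i), permuting the pairs $(\lambda_l,r_l)$ does not change $\bar K(\theta)$, so it may be assumed that $b_0\ne0$. By uniqueness in (7), $\Xi(s,0,\dots,0)=\chi(s)$.

Let $h(x)$ be $w^T\Phi(x,u_K(x))$ or $w^T\vartheta(x)$, and suppose that $h(x(t))=0$ on an interval. By analyticity this holds for all $t$. Let $h_\alpha$ be the Taylor coefficients of $h\circ\Xi$. For large $t$,

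$$\sum_\alpha h_\alpha b^\alpha e^{(\alpha\cdot\lambda)t}=0,$$

and the series converges absolutely. Its exponents are distinct, and only finitely many lie in any right half-plane. If some terms were nonzero, those of largest real part would, after removal of their common decay, form a nonzero trigonometric polynomial tending to zero. This is impossible, so every $h_\alpha b^\alpha$ is zero.

Since $b_0\neq0$, it follows that $h(\chi(s))=0$. Theorem 3.1 gives $h=0$. Then $w=0$, by Lemma A.3 for $\Phi$ and by Assumption 2 for $\vartheta$.

Next suppose that $w^T\Delta\vartheta=0$ on an interval, and hence for all $t\ge T$. The bounded function $\phi(t)=w^T\vartheta(z(t))$ satisfies

$$\phi(t+T)=e^{\gamma T}\phi(t). \tag{12}$$

As $\gamma>0$, this forces $\phi=0$, so $w=0$.

Finally, the determinant of the matrix in (11) is an analytic function of $x(0)$ on the basin and is positive away from the origin. By the Łojasiewicz inequality (Bierstone & Milman, 1988), such a function is bounded below on $\Omega$ by a positive multiple of some power of $\|x(0)\|$. The largest eigenvalue is bounded on $\Omega$, and (11) follows. ∎

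### 4.2 Tracking of a single sinusoid

Let $x_a(t)$, $0\le a<a^*\le\infty$, be a continuous family of exponentially stable $2\pi/\omega$-periodic responses to references of amplitude $a$, with $x_0(t)\equiv0$. For a stabilizing gain, such a family exists at least for small $a^*$.

**Theorem 4.2.** *In Case (ii), let Assumptions 1–4 hold and let $K$ be generic and stabilizing. There is a set $Z$, with finitely many points in $[0,a_1]$ for each $a_1<a^*$, that has the following property. If $a\in(0,a^*)\setminus Z$, then $\Phi$ and $\Delta\vartheta$ are PE along every solution with $x(t)-x_a(t)\to0$. In particular, this holds for all sufficiently small $a>0$.*

*Proof.* Allow complex references $(\zeta_+e^{\mathrm i\omega t},\zeta_-e^{-\mathrm i\omega t})$. Since $A+BK_x$ is Hurwitz, the operator $d/dt-(A+BK_x)$ is invertible from periodic $C^1$ functions to periodic continuous functions. The holomorphic implicit function theorem gives a unique small periodic response, holomorphic in $(\zeta_+,\zeta_-)$. Let $S(\zeta_+,\zeta_-)$ be its value at $t=0$. By uniqueness, the response is

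$$x(t)=S(\zeta_+e^{\mathrm i\omega t},\zeta_-e^{-\mathrm i\omega t}).$$

It follows that $(S(s,0),s)$ solves (7), and so equals $\chi(s)$.

Let $\Psi(z)$ be $\Phi(x,u_K(z))$ or $\vartheta(z)$, and define

$$\mathcal G(a)=\int_0^{2\pi/\omega}\Psi\Psi^Tdt\qquad\text{along }x_a.$$

Exponential stability and the implicit function theorem make $x_a$, and hence $\mathcal G$, analytic on $[0,a^*)$. Integration over a period keeps only the powers of $\zeta_+\zeta_-=a^2$, so near zero $\mathcal G$ is a convergent series in $a^2$.

Suppose that $\det\mathcal G\equiv0$. Linear algebra over the field of quotients of convergent series gives a real convergent series $w(a^2)=\sum_kw_ka^{2k}$ with $\mathcal Gw=0$ and $w_0\ne0$. The function

$$h(x,\zeta_+,\zeta_-)=w(\zeta_+\zeta_-)^T\Psi(x,\zeta_+,\zeta_-)$$

vanishes on the graph of $S$ for all small real references, and therefore for all small complex ones.

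Assume that $h\ne0$, and let $\zeta_-^{\,r}$ be the highest power of $\zeta_-$ that divides it. The quotient also vanishes on the graph of $S$. Write $\Psi=\sum_k\Psi_k(X)\zeta_-^k$. Setting $\zeta_-=0$ in the quotient shows that the nonzero series

$$\sum_{k=0}^r\zeta_+^k\,w_k^T\Psi_{r-k}(X)$$

vanishes on $\chi$. This series is a finite linear combination of series over $\Bbbk'[\bar K]$, which contradicts Theorem 3.1. Hence $h=0$.

For $\Psi=\Phi$, setting $\eta=0$ now contradicts Lemma A.3. For $\Psi=\vartheta$, the function $w(a^2)^T\vartheta$ vanishes on $\mathbb R^n\times\{\|\eta\|=a\}$ for small $a$, which contradicts Assumption 2. Thus neither determinant is identically zero. Let $Z$ be the union of their zero sets.

For $a\notin Z$, both $\Phi$ and $\vartheta$ are exciting over one period of $x_a$. The argument at (12) gives the same for $\Delta\vartheta$. Along a solution converging to $x_a$, the one-period information matrices converge to these positive definite matrices. Enlarging the window to cover the initial transient gives PE. ∎

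### 4.3 Discussion on the ER-based update law

With positive constants $k_f,l_f$ and a positive definite matrix $\Gamma_1$, the identifier of Mishra and Ghosh (2020) is

$$k_f\dot\Phi_f+\Phi_f=\Phi,\quad k_f\dot x_f+x_f=x,\quad \dot\Pi+l_f\Pi=\Phi_f\Phi_f^T,\quad \dot Y+l_fY=\Phi_f\dot x_f^T,$$

$$\dot{\hat W}_1=-\Gamma_1\Big(\Pi\hat W_1-Y+\sum_j\big(\Pi(t_j)\hat W_1-Y(t_j)\big)\Big).$$

Take $x_f(0)=x(0)$, and start the other filters at zero.

**Corollary 4.3.** *Suppose that $f(x)+g(x)u=W_1^T\Phi(x,u)$. Let the loop follow a solution covered by Theorem 4.1 or 4.2 on $[0,t_1]$, for any $t_1>0$, and let the snapshot at $t_1$ stay in the memory stack. Then $\hat W_1\to W_1$ exponentially, under any later control for which the solution exists for all time.*

*Proof.* If $w^T\Pi(t_1)w=0$, then $w^T\Phi_f=0$ on $[0,t_1]$. The filter equation gives $w^T\Phi=0$ there. By analyticity, this relation extends to the whole solution of (1) and (3), so $w=0$. Thus $\Pi(t_1)$ is positive definite.

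The initial conditions give $\dot x_f=W_1^T\Phi_f$, and so $Y=\Pi W_1$. Put $\tilde W_1=W_1-\hat W_1$ and $V_1=\tfrac12\operatorname{tr}(\tilde W_1^T\Gamma_1^{-1}\tilde W_1)$. For $t\ge t_1$,

$$\dot V_1\le-\operatorname{tr}\big(\tilde W_1^T\Pi(t_1)\tilde W_1\big)\le-2\lambda_{\min}(\Gamma_1)\lambda_{\min}(\Pi(t_1))V_1.\qquad∎$$

**Remark 2.** In regulation the regressor tends to a constant vector, so it cannot be PE if it has more than one entry. Theorem 4.1 therefore cannot be strengthened to PE. When all $b_l$ are nonzero, its proof needs only Poincaré linearization and Lemma A.3. Theorem 3.1 is what covers the remaining initial states, and with them the uniform bound (11).

**Remark 3.** Positive definiteness is an open condition. For given regressors and a compact set of nonzero initial states in the basin, excitation of $\Phi$ on $[0,\tau]$ survives when $K$ is replaced by any $K(t)$ that stays sufficiently close to it. The same is true of PE in Theorem 4.2 for solutions starting near $x_a$, since exponential stability keeps them near $x_a$. Finely rounded gains and small weight updates are thus allowed.

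**Remark 4.** No explicit lower bound on the excitation level is obtained. The level may be very small for large networks or weak signals, and approximation errors are then strongly amplified. The results also presuppose a stabilizing gain and an equilibrium with zero steady input. They do not address large transients of the critic weights.

## 5. Examples

The spring-damper plant used by Mishra and Ghosh (2020) is

$$\dot x_1=x_2,\qquad \dot x_2=-3x_1^3-0.5x_2+u,\qquad u_m=2.$$

Take $u=2\tanh(Kx/2)$ with $K=(-e,-e^{\sqrt2})$. This gain is stabilizing, and by the Lindemann–Weierstrass theorem it is generic for monomial regressors. Hence any arc of any nonzero trajectory converging to the origin distinguishes this plant from every other polynomial control-affine plant, of any degree. For tracking with rational $\omega$, appending the gains $(e^{\sqrt3},e^{\sqrt5})$ on $\eta$ gives an instance of Theorem 4.2.

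Four of the hypotheses cannot be dropped.

1. *Saturation.* If $u=Kx$, a regressor containing $x$ and $u$ is exciting on no trajectory. If a linear plant tracks a sinusoid with $u=Kz$, its periodic response lies on an ellipse. Monomials of high enough degree are then not PE for any stabilizing gain.

2. *Genericity.* For $\beta>0$, consider
$$\dot x_1=x_2,\qquad \dot x_2=-(1-x_2^2)x_2+\beta(u-x_2),\qquad u=-\tanh x_1.$$
The linearization is controllable, and the closed-loop eigenvalues are $-1$ and $-\beta$. The curve $x_2=-\tanh x_1$ is invariant, and $u=x_2$ on it. Its trajectories converge to the origin and are the same for every $\beta$, so the control coupling cannot be identified from them.

3. *Controllability.* In an uncontrollable linear plant, trajectories in the controllable subspace satisfy a linear relation under every feedback.

4. *The frequency condition.* Take a linear single-input plant with $p=Kz$, and suppose that $Av=\mathrm i\omega v$ with $v\neq0$. A stabilizing gain has $K_xv\ne0$, so some free oscillation of the plant satisfies $Kz\equiv0$. This oscillation is the periodic response, and $u\equiv0$ along it.

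## 6. CONCLUSIONS

The excitation required by on-policy identifier-critic control can come from the actuator constraint itself. This has been proved for polynomial plants with a controllable linearization at an unforced equilibrium, and for such analytic plants at all but countably many saturation levels. For almost every fixed stabilizing gain, every nonzero convergent transient satisfies the ER rank condition. For almost every fixed stabilizing tracking gain, one non-resonant sinusoid makes non-redundant regressors of any size PE along the stable periodic branch, apart from isolated amplitudes. Explicit bounds on the excitation level, and the treatment of large weight transients, remain open.

## Appendix A. Lemmas

**Lemma A.1.** *In the setting of Section 3.1, under Assumptions 1, 3 and 4, fix $l\in\{1,\dots,d\}$. For infinitely many $j$, the function $\pi_l^TN_j$ does not vanish identically on $\Sigma_{l,j}$.*

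*Proof.* Suppose first that $f,g,y,\varrho$ are polynomial. The function will be reduced modulo the prime $j$.

*Choice of a ring.* Write $\pi_l^T\bar B=\beta/\delta^b$, where $b$ is a nonnegative integer and $\beta=(\beta_1,\dots,\beta_m)$ is a row of polynomials in $\theta$. At a point where $\delta\ne0$, the first $n$ entries of $\pi_l$ form a left eigenvector of $A+BK_x$. This vector is nonzero because $\pi_l^Tv_l=1$. Controllability then gives $\beta\ne0$ at that point. Thus $\beta$, like $\delta$, remains nonzero when $\lambda_l=0$.

Let $\Lambda\subset\mathbb C$ be a finitely generated ring that contains:

- $u_m^{\pm1}$, the entries of $K_0$, the coefficients of $\beta$, and the coefficients of the polynomial data of (4) in the variable $X$;
- the inverse of one nonzero coefficient of each of $\lambda_0$, $\det(\lambda_0I-A)$, $\delta|_{\lambda_l=0}$ and $\beta|_{\lambda_l=0}$, viewed as polynomials in $\theta$.

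In Case (ii), the first two of these polynomials are nonzero constants, by Assumption 1.

Only finitely many primes are invertible in $\Lambda$. Indeed, the Nullstellensatz gives a ring homomorphism from $\Lambda$ to a number field, and the images of the generators are integral away from finitely many primes.

Take a large prime $j$ as in Assumption 3, and a maximal ideal of $\Lambda$ that contains it. Let $\mathbb F$ be the residue field, and let $\theta'$ denote the parameters other than $\lambda_l$. Call *reduction* the homomorphism $\Lambda[\theta]\to\mathbb F[\theta']$ that reduces the coefficients and sends $\lambda_l$ to $0$. It extends to the ring $\mathcal O$ of fractions whose denominators have nonzero reduction.

*Reduction of the resonant coefficient.* The polynomial $\delta$ and all integers prime to $j$ are units of $\mathcal O$. So are the divisors $k\lambda_0-\lambda_{l'}$ with $2\le k<j$. They reduce to $(k-1)\lambda_0$ if $l'=0$, to $k\lambda_0$ if $l'=l$, and to a polynomial involving $\lambda_{l'}$ otherwise. By Assumption 3, $\psi_k\in\mathcal O$ for $k<j$, while $1/\psi_j$ lies in $\mathcal O$ and reduces to zero.

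The terms of $\mathcal N$ of degree at most $j$ therefore have coefficients in $\mathcal O$, with the single exception

$$\psi_ju_m^{1-j}\,\bar B(\bar KX)^{j},$$

where the power is taken componentwise. By (8) and induction, $\chi_1,\dots,\chi_{j-1}$ have entries in $\mathcal O$. Since $\bar K\chi_1=q_0$, the element

$$\rho=u_m^{j-1}\delta^b\,\pi_l^TN_j/\psi_j$$

belongs to $\mathcal O$ and has the same reduction as

$$\sum_{\nu=1}^m\beta_\nu\,q_{0\nu}^{\,j}. \tag{A1}$$

Work over the field generated by $\mathbb F$ and the entries of $\theta'$ other than $r_0$. By (5) and the choice of $\Lambda$, the substitution $q_0=D(\lambda_0)r_0$ is an invertible linear change of variables. The reduced $\beta_\nu$ are thus polynomials in $q_0$, not all zero, with degrees bounded independently of $j$. Once $j$ exceeds this bound, only the $\nu$-th term of (A1) has monomials of degree at least $j$ in $q_{0\nu}$. The terms cannot cancel, so (A1) has nonzero reduction.

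Hence $\rho$ is a quotient of two polynomials with nonzero reductions. Substituting $\lambda_l=j\lambda_0$ does not change these reductions, because $j\lambda_0$ reduces to zero. Both polynomials are therefore nonzero on $\Sigma_{l,j}$, which proves the polynomial case.

*Analytic data.* Now let $u_m$ be transcendental over $\Bbbk_0'$, and put $\sigma=1/u_m$. The degree-$k$ part of $\mathcal N$ is a polynomial in $\sigma$ of degree at most $k-1$. Its coefficient of $\sigma^{k-1}$ is $\psi_k\bar B(\bar KX)^k$. By induction in (8), $N_j$ and $\chi_j$ have degree at most $j-1$ in $\sigma$. Their coefficients of $\sigma^{j-1}$ are the corresponding quantities for

$$\dot X=\bar AX+\bar B\psi(\bar KX).$$

The polynomial case applies to this system. So, for infinitely many $j$, the restriction of $\pi_l^TN_j$ to $\Sigma_{l,j}$ is a nonzero polynomial in $\sigma$ over $\Bbbk_0'(\theta')$. It does not vanish at the transcendental value $1/u_m$. ∎

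**Lemma A.2.** *If $K$ is generic, then $\bar K=\bar K(\theta)$ for some complex $\theta$ whose entries are algebraically independent over $\Bbbk'$.*

*Proof.* Choose any $\theta^*$ with $m(d+1)+n$ algebraically independent entries over $\Bbbk'$, and put $\bar K^*=\bar K(\theta^*)$. The eigenvalues $\lambda_l$ are distinct and algebraic over $\Bbbk'(\bar K^*)$. Each eigenvector $v_l$ is then determined up to one scalar, and in Case (ii) the scalar for $v_0$ is fixed by its last entry. Finally, $v_l$ determines $q_l=\bar K^*v_l$, and $r_l$ equals $q_l$ minus $K_0$ times the first $n$ entries of $v_l$.

Thus $\theta^*$ has transcendence degree at most $n$ over $\Bbbk'(\bar K^*)$. The $m(d+1)$ entries of $\bar K^*$ must therefore be algebraically independent over $\Bbbk'$. The same is true of $\bar K$, so some automorphism of $\mathbb C$ over $\Bbbk'$ sends $\bar K^*$ to $\bar K$. The image of $\theta^*$ is the required $\theta$. ∎

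**Lemma A.3.** *Let Assumptions 1–3 hold and let $K$ be generic. Put $z=x$ in Case (i) and $z=(x,0)$ in Case (ii). Then the entries of $\Phi(x,u_K(z))$ are linearly independent as power series in $x$.*

*Proof.* Their coefficients lie in $\Bbbk[K]$. A linear dependence would therefore give a nonzero polynomial vector $w(K)$ with $w(K)^T\Phi(x,u_K(z))=0$. By genericity this holds for every real $K$, and by analyticity for every real $x$. After taking the real or the imaginary part, $w$ may be assumed real. Write

$$w(K)^T\Phi(x,u)=b_0(x,K)+\sum_{\nu=1}^mb_\nu(x,K)u_\nu,$$

where each $b_\nu$ is polynomial in $K$.

Fix $x$ with $y(z)\ne0$, and suppose that $b_\nu(x,K)\ne0$ for some $\nu\ge1$ and some $K$. Add $t\,y(z)^T$ to the $\nu$-th row of $K$. Only the $\nu$-th input changes, and the identity expresses it as a rational function of $t$. Hence $\psi$ is rational. But a bounded rational function has the same limit at $+\infty$ and $-\infty$, and $\psi$ does not.

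So $b_1,\dots,b_m$ vanish at every such $x$, and then $b_0$ does too. These $x$ are dense, so $w(K)^T\Phi(x,u)\equiv0$. Assumption 2 gives $w=0$, a contradiction. ∎
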